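\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tQ}{\tilde Q}

\title[Competitive Entry with Forced Exits]{Competitive Entry with Forced Exits: Vanishing Uncertainty and Fractal Replacement Echoes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study free entry into a market where each project ends in a forced exit after an independent lifetime of finite variance, and re-entry is allowed. Demand is a reflected diffusion of amplitude $\sigma$, and the return is a smooth, strictly decreasing function of total capacity. We describe the long-run behaviour of the equilibrium as $\sigma\to0$, with the lifetime law held fixed. For non-arithmetic laws, the age distribution of the projects converges to the stationary one of renewal theory. If the law is spread out, as it is for Poisson exits, the average return falls short of the annuitised entry cost by an amount of order $\sigma^4$. For arithmetic laws, such as a fixed lifetime, the shortfall is of order $\sigma^2$, and the age distribution becomes fractal although it is smooth at the start. More precisely, every limit point of its long-run law is concentrated on measures that have no atoms and live on a set of Hausdorff dimension at most an absolute constant $d<1$.
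\end{abstract}

\maketitle

\section{Introduction}

An investor pays a lump sum to start a project, collects an uncertain return until she is forced to exit, and is then free to start again. This multiple entry problem was solved by Wang \cite{Wang} for geometric Brownian motion and by Lempa \cite{Lempa} for general linear diffusions. In both papers the exits arrive at a constant rate and the return is exogenous. When many investors face the same problem, their entries depress the return, and we arrive at a competitive equilibrium of irreversible investment \cite{Leahy,BK,DP}. A constant exit rate then amounts to exponential depreciation. The ages of the projects are irrelevant, and the problem reduces to optimal stopping, see \cite{RS}.

Our aim is to find out what happens to such a market when exits are not Poissonian. Loans, leases and licences typically expire after a fixed term or on review dates. A wave of entries then causes a later wave of exits and re-entries, which is known as a replacement echo. Jorgenson \cite{Jorgenson} appealed to renewal theory to justify a constant replacement rate in the long run, an argument disputed in \cite{FR}. Deterministic models in which echoes occur are studied in \cite{BR,BGL}. Under uncertainty, repeated investment with a fixed lifetime is treated for a single price taker in \cite{DL}, and $Q$-theory is extended to general depreciation in \cite{LN}. With both Brownian shocks and a binding irreversibility constraint, the equilibrium solves a singular control problem whose state is the entire age distribution. A delay caused by time to build can be removed by a change of variables \cite{AFPV}, but no such reduction is available for a lifetime. We know of no earlier description of the long-run age distribution in this setting.

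One might expect shocks to blur the echoes. We show that small shocks can create them. We let demand be a reflected diffusion of amplitude $\sigma$, start the market from the smooth steady state, and pass first to the long run and then to the limit $\sigma\to0$. The lifetime law is fixed and has finite variance. There are two main findings. First, the limiting age distribution is the one predicted by renewal theory if and only if the law is non-arithmetic. For an arithmetic law it is almost surely a devil's staircase: it has no atoms, and its dimension is bounded by an absolute constant smaller than one. Second, the difference is visible in average returns. Irreversibility keeps the average return below the annuitised entry cost, an effect related to the hangover effect of \cite{AE}. The shortfall is of order $\sigma^4$ for every spread out law, including the exponential one, and of order $\sigma^2$ for every arithmetic law.

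The mechanism is easiest to see for a fixed lifetime. Each project is replaced at the same phase of the cycle, so the shocks accumulate in the distribution of phases like the steps of a random walk. Investors have little reason to resist this until some phases are almost empty. The market therefore stays at the boundary of the cone of positive measures, and we prove that it does so at all small scales.

We obtain the equilibrium from first order conditions as in \cite{BankRiedel,BK}. In the limit we derive an infinite-dimensional analogue of the basic adjoint relationship for reflected Brownian motions \cite{HW}, by an averaging argument of the kind found in \cite{Kushner}. Singularity is detected with Hellinger integrals, an idea that goes back to \cite{Kakutani}. A one-step relative of our limit is the convex hull of integrated Brownian motion in \cite{Sinai}, but we do not use its properties.

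Section 2 collects the probabilistic ingredients and Section 3 defines the equilibrium. The main theorem is stated and proved in Section 4. Section 5 contains two examples.

\section{The Probabilistic Setting}

We work with a filtration $(\mathcal F_t)_{t\in\R}$ satisfying the usual conditions. The shocks are given by a stationary diffusion $Y=(Y_t)_{t\in\R}$ with $\E Y_0=0$, which is Markov in this filtration. It lives on a compact subinterval of $[-1,1]$, is reflected at both ends, and has smooth coefficients and non-vanishing volatility. We use three standard properties of such processes. There is $\lambda_0>0$ such that, for $s\ge0$ and bounded measurable $g$,
\begin{gather}
\E\sup_{0\le v\le s}|Y_v-Y_0|^6\le Cs^3,\label{Y1}\\
\big|\E[g(Y_{t+s})\mid\mathcal F_t]-\E g(Y_0)\big|\le Ce^{-\lambda_0s}\sup|g|,\label{Y2}\\
R(s):=\E Y_0Y_s=\int_{[\lambda_0,\infty)}e^{-\lambda s}\nu(d\lambda),\qquad 0<a_\infty:=\int\lambda\,\nu(d\lambda)<\infty .\label{Y3}
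\end{gather}
Here $\nu$ is a positive measure, provided by reversibility and the spectral theorem. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\sigma$. We write $x\asymp y$ if $cy\le x\le Cy$.

The lifetime law $F$ is a probability measure on $(0,\infty)$ with mean $\mu$ and finite variance. Put $\bar F(s)=F(s,\infty)$. The law is \emph{arithmetic} if it is concentrated on the multiples of some number, and we then take the largest such number as the unit of time. It is \emph{spread out} if some convolution power has a non-zero absolutely continuous part. Denote the unit mass at $x$ by $\epsilon_x$. The renewal measure $\mathcal U=\sum_{n\ge0}F^{*n}$ has the decomposition
\begin{equation}\label{Stone}
\mathcal U=\frac1\mu\mathbf 1_{[0,\infty)}(s)\,ds+\Gamma\quad\text{($F$ spread out)},\qquad
\mathcal U=\frac1\mu\sum_{j\ge0}\epsilon_j+\Gamma\quad\text{($F$ arithmetic)},
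\end{equation}
where $\Gamma$ is a signed measure on $[0,\infty)$ with finite total variation $|\Gamma|$, see \cite{Stone,Lindvall}. For non-arithmetic $F$, the Choquet--Deny theorem says that all bounded uniformly continuous solutions of $g=F*g$ on $\R$ are constant, see \cite[Chapter XI]{Feller}.

For a bounded process $\xi$, and a process $A$ whose variation on $[0,T]$ is at most a constant times $1+T$, we define the long-run averages
\[
\av{\xi}=\operatorname*{Lim}_{T\to\infty}\frac1T\,\E\int_0^T\xi_t\,dt,\qquad
\av{\xi\,dA}=\operatorname*{Lim}_{T\to\infty}\frac1T\,\E\int_{(0,T]}\xi_t\,dA_t,\qquad
\|\xi\|=\av{\xi^2}^{1/2}.
\]
The limit is taken along an ultrafilter containing all half-lines $[T,\infty)$. The ultrafilter may depend on $\sigma$, and no constant below depends on its choice. Our results therefore hold for all cluster points as $T\to\infty$. The average $\av{\xi}$ is invariant under time shifts and satisfies the Cauchy--Schwarz inequality. Moreover, $\|\gamma*\xi\|\le|\gamma|\,\|\xi\|$ for every finite signed measure $\gamma$, where $(\gamma*\xi)_t=\int\xi_{t-s}\gamma(ds)$.

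\section{The Entry Problem}

There is an unlimited supply of infinitesimal investors, who discount at the rate $r>0$. Each entry costs $K$. The project is terminated after a lifetime with law $F$, independent of $Y$ and of the other lifetimes. Let $I_t$ be the cumulative mass of entries. The mass of active projects is then
\begin{equation}\label{Q}
Q_t=\int_{(-\infty,t]}\bar F(t-v)\,dI_v=I_t-(F*I)_t .
\end{equation}
We start from the smooth steady state: $I_t=t/\mu$, and so $Q_t=1$, for $t<0$. We call $I$ \emph{admissible} if it has this past, is adapted, right-continuous and non-decreasing, and satisfies $\E\int_0^\infty e^{-rt}I_t^2dt<\infty$.

Demand is $X_t=1+\sigma Y_t$, and an active project earns $h(X_t,Q_t)$ net of running costs. Put
\[
u(s)=e^{-rs}\bar F(s),\qquad \hat u=\int_0^\infty u(s)\,ds,\qquad \beta=\int e^{-rs}F(ds)<1 .
\]
The annuitised entry cost is $K/\hat u$. The excess return is $P_t=f(X_t,Q_t)$, where $f=h-K/\hat u$.

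\begin{assumption}\label{SA}
The function $f$ is twice continuously differentiable on $[0,2]\times[0,\infty)$, with bounded derivatives of first and second order, and $\sup\partial_qf(x,q)<0$. Moreover, $f(x,x)=0$ for $x\in[0,2]$ and $\partial_qf(1,1)=-1$.
\end{assumption}

The last sentence says that demand is measured by the capacity at which projects break even, and fixes the unit of money. The net present value of an entry at time $t\ge0$ is
\[
Z_t=\E[\zeta_t\mid\mathcal F_t],\qquad \zeta_t=\int_0^\infty u(s)P_{t+s}\,ds,
\]
where we take the right-continuous optional version. An investor who enters at the times $\tau_1,\tau_2,\dots$ receives $\E\sum_je^{-r\tau_j}Z_{\tau_j}$. Free entry requires that this multiple entry problem has value zero and that all actual entries are optimal. Accordingly, an admissible $I$ is an \emph{equilibrium} if, almost surely,
\begin{equation}\label{EQ}
Z_t\le0\ \text{ for all }t\ge0,\qquad\int_{[0,\infty)}Z_t\,dI_t=0 .
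\end{equation}

The \emph{age distribution} $\alpha_t$ is the image of the measure $\bar F(t-v)\,dI_v$ on $(-\infty,t]$ under $v\mapsto t-v$. Its total mass is $Q_t$. If $\sigma=0$, then $I_t=t/\mu$ is the equilibrium, and $\alpha_t$ is at all times equal to
\[
\alpha^*(da)=\mu^{-1}\bar F(a)\,da .
\]

\section{The Solution}

\subsection{The Equilibrium}
We write $\tQ=Q-1$ and $G=X-Q$, so that $\tQ=\sigma Y-G$. We also define
\[
n_t=P_t-\int e^{-rs}P_{t+s}\,F(ds),\qquad\text{so that}\qquad \zeta_t=\int_t^\infty e^{-r(s-t)}n_s\,ds .
\]

\begin{lemma}\label{Exist}
For $0<\sigma\le1$ there is a unique equilibrium. Almost surely, $|Q_t-1|\le C\sigma$ for all $t$.
\end{lemma}

\begin{proof}
Let $H=L^2(e^{-rt}dt\otimes\mathbf P)$ over $[0,\infty)\times\Omega$. Convolution with $F$ has norm less than one on $H$. Hence the map $I\mapsto Q$ is affine and bounded, with a bounded inverse. The functional
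\[
\mathcal W(I)=\E\int_0^\infty e^{-rt}\int_0^{Q_t}f(X_t,q)\,dq\,dt
\]
is therefore continuous and strongly concave. The admissible processes form a closed convex set in $H$, so there is a unique maximiser. By Fubini's theorem, the derivative at $I$ in the direction $I'-I$ is
\begin{equation}\label{Deriv}
\E\int_0^\infty e^{-rt}n_t(I'_t-I_t)\,dt=\E\int_{[0,\infty)}e^{-rt}Z_t\,d(I'-I)_t .
\end{equation}
Thus an equilibrium is a maximiser. The converse follows by taking $I'$ equal on $[0,\infty)$ to $0$, to $2I$, and to $I+\mathbf 1_{[\tau,\infty)}$ for stopping times $\tau$.

Put $p(q)=-f(1,q)$. This function is increasing, $p(1)=0$, $|p(q)|\ge c|q-1|$, and $|P_t+p(Q_t)|\le C_0\sigma$ for a constant $C_0$.

For the upper bound, first maximise $\mathcal W$ under the extra constraint $I\le N$. For this maximiser the essential supremum $q^*$ of $Q$ is finite, and
\[
n_t\le-p(Q_t)+\beta p(q^*)+2C_0\sigma .
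\]
Suppose that $(1-\beta)p(q^*)>2C_0\sigma$. Then there are $1<q_1<q_2<q^*$ such that $n_t<0$ whenever $Q_t\ge q_1$. Let $\tau=\inf\{t\ge0:Q_t>q_2\}$ and $\tau'=\inf\{t>\tau:Q_t<q_1\}$. With positive probability $\tau<\infty$, and then $\tau'>\tau$ by right-continuity. Since $I-Q$ is non-decreasing, we have $I_t>I_{\tau-}$ for all $t>\tau$. Let $I'$ equal $I_{\tau-}$ on $[\tau,\tau')$ and $I$ elsewhere. It is feasible and makes \eqref{Deriv} positive, which is impossible. Hence $q^*\le1+C\sigma$, uniformly in $N$. Every admissible $I$ is the limit in $H$ of $I\wedge N$. By strong concavity, the constrained maximisers thus converge to the equilibrium, which inherits the bound.

For the lower bound, let $q_*\ge0$ be the essential infimum of the equilibrium $Q$, and suppose that $(1-\beta)p(q_*)<-2C_0\sigma$. As above, there are $q_*<q_1<q_2<1$ such that $n_t>0$ whenever $Q_t\le q_2$. Let $\tau=\inf\{t\ge0:Q_t<q_1\}$ and $\tau'=\inf\{t>\tau:Q_t>q_2\}$. If $\tau'<\infty$, then $dI$ charges $[\tau',t]$ for every $t>\tau'$, so $Z_{\tau'}=0$ by \eqref{EQ} and right-continuity. Consequently
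\[
\E[e^{-r\tau}Z_\tau;\tau<\infty]=\E\int_\tau^{\tau'}e^{-rt}n_t\,dt>0,
\]
which contradicts \eqref{EQ}.
\end{proof}

From now on $I$ is the equilibrium and $\sigma$ is small. Then $\frac12\le Q\le2$ and
\begin{equation}\label{PG}
|G|\le C\sigma,\qquad |P-G|\le C\sigma|G|,\qquad |P|\asymp|G| .
\end{equation}
By \eqref{Q}, the increments of $I$ over unit intervals are at most $C$. Hence $\alpha_t[j,j+1)\le C\bar F(j)$, and all $\alpha_t$ lie in one weakly compact set of measures. The \emph{long-run law} of the age distribution is the probability measure on this set that integrates each continuous function $\Psi$ to $\av{\Psi(\alpha_t)}$.

Put $\varphi=-Z\ge0$ and
\[
D=\av{\varphi}=-\hat u\av{P}.
\]
Thus $D/\hat u$ is the average amount by which the return falls short of the annuitised entry cost. Let $\tilde n=n-r\zeta=-\zeta'$, and note that $\|\tilde n\|\le2\|P\|$. Suppose that $A$ is bounded, adapted and right-continuous, with variation of linear growth. Optional projection and integration by parts give
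\begin{equation}\label{IBP}
\av{Z\,dA}=\av{\zeta\,dA}=\av{\tilde nA}=\av{nA}-r\av{ZA}.
\end{equation}

\begin{lemma}\label{Energy}
For $\ell\ge1$ let $B_\ell=\sigma^2\ell^{-2}+\sigma\ell D$. For every finite signed measure $\gamma$ on $[0,\infty)$,
\[
\|P\|^2\le CB_\ell,\qquad |\av{Z\,d(\gamma*\tQ)}|\le C|\gamma|B_\ell .
\]
\end{lemma}

\begin{proof}
Let $Y^\ell_t=\sup_{v\le t}(Y_v-\ell(t-v))$. This process is bounded and adapted, and $Y^\ell_t+\ell t$ is non-decreasing. With $O(s)=\sup_{0\le v\le s}|Y_{t-v}-Y_t|$ and $s_j=2^j\ell^{-2}$, we have
\[
0\le Y^\ell_t-Y_t\le O(s_0)+\sum_{j\ge0}O(s_{j+1})\mathbf 1_{\{O(s_{j+1})>\ell s_j\}} .
\]
By \eqref{Y1}, the $j$th summand has second moment at most $Cs_j^3/(\ell s_j)^4=C2^{-j}\ell^{-2}$. Hence $\|Y^\ell-Y\|\le C/\ell$. If $\gamma$ is positive, then \eqref{IBP} and $Z\le0$ give $\av{\tilde n\,(\gamma*Y^\ell)}\le|\gamma|\ell D$. Applying this also to $-Y$, and splitting a general $\gamma$ into its positive and negative parts, we obtain
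\begin{equation}\label{nY}
|\av{\tilde n\,(\gamma*Y)}|\le C|\gamma|\big(\|P\|/\ell+\ell D\big).
\end{equation}

By \eqref{Q} and \eqref{EQ}, $\av{\tilde n\tQ}=\av{Z\,dQ}=\av{\varphi\,d(F*I)}\ge0$. Since $\tQ=\sigma Y-G$, this means that
\[
\av{nG}\le\sigma\av{\tilde nY}+r\av{ZG}\le C\big(\sigma\|P\|/\ell+\sigma\ell D\big).
\]
On the other hand, $\av{nP}\ge(1-\beta)\|P\|^2$ by the Cauchy--Schwarz inequality. Thus $\av{nG}\ge(1-\beta-C\sigma)\|P\|^2$ by \eqref{PG}, and the first claim follows. The second follows from the first, from \eqref{nY}, and from
\[
\av{Z\,d(\gamma*\tQ)}=\sigma\av{\tilde n\,(\gamma*Y)}-\av{\tilde n\,(\gamma*G)}.\qedhere
\]
\end{proof}

Finally, $I_t-t/\mu$ vanishes for $t<0$, so \eqref{Q} can be inverted:
\begin{equation}\label{Invert}
I_t=t/\mu+(\mathcal U*\tQ)_t .
\end{equation}

\subsection{The Long Run}
We can now state the main result.

\begin{theorem}\label{Main}
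Let $Y$ and $F$ be as in Section 2, let Assumption \ref{SA} hold, and let $\sigma\to0$ with all other data fixed.
\begin{itemize}
\item[(1)] If $F$ is non-arithmetic, then $\alpha_t\to\alpha^*$ weakly, uniformly in $t\ge0$ and in $\omega$ outside null sets. If $F$ is spread out, then also
\[
-\av{P}\asymp\sigma^4\qquad\text{and}\qquad\av{(Q-X)^2}\asymp\sigma^4 .
\]
\item[(2)] If $F$ is arithmetic, then
\[
-\av{P}\asymp\sigma^2\qquad\text{and}\qquad\av{(Q-X)^2}\le C\sigma^{8/3}.
\]
Every weak limit point of the long-run laws of the age distribution is concentrated on probability measures that have no atoms and are carried by a set of Hausdorff dimension at most $d$. Here $d<1$ is an absolute constant.
\end{itemize}
\end{theorem}

Part (2) requires four lemmas, in which $F$ is arithmetic with span one. Define
\[
J_t=t+\sum_{j\ge0}\tQ_{t-j}.
\]
From \eqref{Q}, \eqref{Stone} and \eqref{Invert} we get
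\begin{equation}\label{J}
J_t-J_{t-1}=Q_t,\qquad J=\mu I-\mu\,\Gamma*\tQ,\qquad dJ_t=\sum_{j\ge0}\bar F(j)\,dI_{t-j}.
\end{equation}
Let $\rho_t$ be the image on the circle $\T=\R/\mathbf Z$ of the restriction of $dJ$ to $(t-1,t]$. It is the distribution of the entry dates of the active projects modulo one, that is, the image of $\alpha_t$ under $a\mapsto t-a$. We identify functions on $\T$ with periodic functions and write $\rho(e)=\int e\,d\rho$. For continuous $e$,
\begin{equation}\label{drho}
d\rho_t(e)=e(t)\,dQ_t .
\end{equation}

Let $m_\delta$ be the periodisation of $e^{-|\theta|/\delta}/(2\delta)$. It is a probability density on $\T$ with
\begin{equation}\label{m}
\delta^2m_\delta''=m_\delta-\epsilon_0,\qquad\delta|m_\delta'|\le m_\delta,\qquad \hat m_\delta(j)=\frac1{1+(2\pi j\delta)^2}.
\end{equation}
We always assume that $\delta\le\delta_0:=\min\{\frac14,\frac1{2r}\}$.

The following observation is used twice. Suppose that $|A_t|\le M$, that $|A_t-A_{t-1}|\le M\sigma$, and that $\av{\tQ A}=0$. Then
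\begin{equation}\label{Slow}
\av{nA}=(1-\beta)\sigma\av{YA}+O(M\sigma\|P\|).
\end{equation}
Indeed, shift invariance gives
\[
\av{nA}=\av{PA}-\sum_{j\ge1}e^{-rj}F\{j\}\av{P_tA_{t-j}}=(1-\beta)\av{PA}+O(M\sigma\|P\|).
\]
By \eqref{PG} we may replace $P$ by $G$ in the main term, and $\av{GA}=\sigma\av{YA}$.

The first lemma shows that entry is unprofitable essentially only at those phases near which there are few projects.

\begin{lemma}\label{Compl}
We have $D\le C\sigma^2$ and $\|P\|\le C\sigma^{4/3}$. Moreover, with $C$ independent of $\delta$,
\[
\av{\varphi_t\,(m_\delta*\rho_t)(t)}\le C\big(\sigma^2\sqrt\delta+\sigma^{7/3}\big).
\]
\end{lemma}

\begin{proof}
Let $w_t=(m_\delta*\rho_t)(t)$. For $\theta\in[0,1]$ put $b(\theta)=\int_{1/2}^\theta m_\delta$, which equals $\delta^2m_\delta'(\theta)$ in the interior. Define
\[
A_t=\int_{(t-1,t]}b(t-v)\,dJ_v=(\gamma_\delta*J)_t,\qquad
\gamma_\delta=\mathbf 1_{[0,1]}(\theta)m_\delta(\theta)\,d\theta-\tfrac12(\epsilon_0+\epsilon_1).
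\]
The two expressions agree by Fubini's theorem. We have $|A_t|\le1$ and $|A_t|\le\delta w_t$, and
\begin{equation}\label{dA}
dA_t=w_t\,dt-\tfrac12\,d(J_t+J_{t-1}),\qquad A_t-A_{t-1}=(\gamma_\delta*\tQ)_t .
\end{equation}

The measure $\gamma_\delta$ has mass zero and is symmetric about $\frac12$. With $\tilde J_t=J_t-t$ we therefore have $A=\gamma_\delta*\tilde J$, and
\[
A_t\tQ_t=\frac12\int\big[(\tilde J_{t-1+\theta}-\tilde J_{t-1})^2-(\tilde J_t-\tilde J_{t-\theta})^2\big]\gamma_\delta(d\theta).
\]
The two squares are bounded and are time shifts of each other. Hence $\av{\tQ A}=0$, and \eqref{Slow} applies with $M=C$.

Write $A_t$ as $A_{t-N}$ plus $N$ unit increments, apply \eqref{Y2} to each term, and let $N\to\infty$. This yields
\[
|\av{YA}|\le C\|\gamma_\delta*\tQ\|\le C\big(\sigma\|\gamma_\delta*Y\|+\|P\|\big).
\]
Furthermore,
\[
(\gamma_\delta*Y)_t=\int_0^{1/2}m_\delta(\theta)\big[(Y_{t-\theta}-Y_t)+(Y_{t-1+\theta}-Y_{t-1})\big]d\theta ,
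\]
so $\|\gamma_\delta*Y\|\le C\sqrt\delta$ by \eqref{Y1}. We conclude that $|\av{nA}|\le C(\sigma^2\sqrt\delta+\sigma\|P\|)$.

We now compute $\av{nA}$ from \eqref{IBP} and \eqref{dA}:
\[
\av{nA}=-\av{\varphi\,(w+rA)}-\tfrac12\av{Z_t\,d(J_t+J_{t-1})}.
\]
By \eqref{J}, $J_t+J_{t-1}=2\mu I_t-2\mu(\Gamma*\tQ)_t-Q_t$. The last average is thus $O(B_\ell)$, by \eqref{EQ} and Lemma \ref{Energy}. Since $w+rA\ge w/2$, we obtain
\begin{equation}\label{Key}
\av{\varphi w}\le C\big(\sigma^2\sqrt\delta+\sigma\|P\|+B_\ell\big).
\end{equation}
Take first $\delta=\delta_0$ and $\ell=1$. Then $w\ge c$ and $\|P\|\le C\sigma$, so $D\le C(\sigma^2+\sigma D)$, and hence $D\le C\sigma^2$. Take next $\ell=\sigma^{-1/3}$. Then $B_\ell\le C\sigma^{8/3}$, and the remaining claims follow from Lemma \ref{Energy} and \eqref{Key}.
\end{proof}

Let $\mathcal M$ be the compact set of measures on $\T$ with mass in $[\frac12,2]$. Define measures on $\mathcal M$ and on $\mathcal M\times\T$ by their integrals of continuous functions:
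\[
\int\Psi\,d\Pi_\sigma=\av{\Psi(\rho_t)},\qquad
\int\Psi\,d\Lambda_\sigma=\frac{\av{\varphi_t\,\Psi(\rho_t,t)}}{(1-\beta)\sigma^2}.
\]
By Lemma \ref{Compl}, every sequence $\sigma\to0$ has a subsequence along which these measures converge weakly. We fix such limits $\Pi$ and $\Lambda$. Then $\Pi$ is concentrated on probability measures, and
\begin{equation}\label{LCompl}
\int(m_\delta*\rho)(\theta)\,\Lambda(d\rho,d\theta)\le C\sqrt\delta .
\end{equation}
For smooth real functions on $\T$ we introduce the bilinear form
\[
a(e_1,e_2)=\sum_{j\in\mathbf Z}a_j\,\hat e_1(j)\overline{\hat e_2(j)},\qquad
a_j=\int\frac{\lambda(2\pi j)^2}{\lambda^2+(2\pi j)^2}\,\nu(d\lambda).
\]
The numbers $a_j$ are positive for $j\ne0$ and increase to $a_\infty$ as $|j|\to\infty$.

\begin{lemma}\label{BAR}
Let $e=(e_1,e_2)$ be smooth on $\T$, and let $g$ be smooth in a neighbourhood of $\{\rho(e):\rho\in\mathcal M\}\subset\R^2$. Then
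\[
\int\sum_{i,j=1}^2a(e_i,e_j)\,\partial_{ij}g(\rho(e))\,\Pi(d\rho)
=\int\nabla g(\rho(e))\cdot(e''+re')(\theta)\,\Lambda(d\rho,d\theta).
\]
\end{lemma}

\begin{proof}
The constants in this proof may depend on $e$ and $g$. Let
\[
\xi_t=\rho_t(e)-e(t)\tQ_t,\qquad A_t=\nabla g(\xi_t)\cdot e'(t).
\]
By \eqref{drho}, $\xi$ is absolutely continuous with $\xi_t'=-e'(t)\tQ_t=O(\sigma)$. The bounded process $g(\xi_t)$ has derivative $-A_t\tQ_t$, so $\av{\tQ A}=0$. Since $e'$ is periodic, \eqref{Slow} applies. We also have $A_t'=\nabla g(\xi_t)\cdot e''(t)+O(\sigma)$ and $\xi_t=\rho_t(e)+O(\sigma)$. Combining \eqref{IBP}, \eqref{Slow} and Lemma \ref{Compl}, we find that
\begin{equation}\label{BAR1}
(1-\beta)\sigma\av{YA}=-\av{\varphi_t\,\nabla g(\rho_t(e))\cdot(e''+re')(t)}+O(\sigma^{7/3}).
\end{equation}

It remains to evaluate $\av{YA}$. Put $N=\log^2\sigma$ and write
\[
A_t=\nabla g(\xi_{t-N})\cdot e'(t)-\sum_{i,j}\int_0^N\partial_{ij}g(\xi_{t-s})\,e_i'(t)e_j'(t-s)\,\tQ_{t-s}\,ds .
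\]
By \eqref{Y2}, the first term contributes $O(e^{-\lambda_0N})$ to $\av{YA}$. In the second term, replace $\tQ$ by $\sigma Y$ at the cost $O(N\|P\|)$. Then replace $\xi_{t-s}$ by $\xi_{t-2N}$ at the cost $O(N^2\sigma^2)$. For $0\le s\le N$, the Markov property and \eqref{Y2} give $\E[Y_tY_{t-s}\mid\mathcal F_{t-2N}]=R(s)+O(e^{-\lambda_0N})$. All these errors are $o(\sigma)$, so
\[
\av{YA}=-\sigma\sum_{i,j}\av{\partial_{ij}g(\xi_{t-2N})\,q_{ij}(t)}+o(\sigma),\qquad
q_{ij}(t)=\int_0^\infty e_i'(t)e_j'(t-s)R(s)\,ds .
\]
The functions $q_{ij}$ are periodic, and $\xi$ moves by $O(\sigma)$ in one period. We may therefore replace $q_{ij}$ by its mean. By Parseval's identity and \eqref{Y3}, the mean of $\frac12(q_{ij}+q_{ji})$ is $a(e_i,e_j)$. Hence
\[
\av{YA}=-\sigma\sum_{i,j}a(e_i,e_j)\av{\partial_{ij}g(\rho_t(e))}+o(\sigma).
\]
Insert this into \eqref{BAR1} and let $\sigma\to0$ along the subsequence.
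\end{proof}

Apply the lemma to the functions $e_i(\vartheta-\cdot)$ and integrate over $\vartheta\in\T$. Writing $\E_\Pi$ for integration with respect to $\Pi$, we obtain
\begin{equation}\label{BAR2}
\E_\Pi\int_\T\sum_{i,j}a(e_i,e_j)\,\partial_{ij}g(e*\rho)\,d\vartheta
=\int\!\!\int_\T\nabla g\big((e*\rho)(\vartheta)\big)\cdot(e''-re')(\vartheta-\theta)\,d\vartheta\,\Lambda(d\rho,d\theta).
\end{equation}
The rest of the argument uses only \eqref{LCompl} and \eqref{BAR2}. In the next two lemmas and their proofs, the constants $c$ and $C$ are absolute.

Let $k_\delta$ be the periodised density of $\delta\sum_{j\ge1}2^{-j}V_j$, where the $V_j$ are independent and uniform on $[-1,1]$. It is smooth, symmetric and supported in $[-\delta,\delta]$. If $U_\delta$ denotes the uniform law on $[-\delta,\delta]$, then $k_{2\delta}=k_\delta*U_\delta$.

\begin{lemma}\label{Weighted}
For $s\in\{\frac12,1\}$ and $\delta\le\delta_0$,
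\[
\int\big(m_\delta*(m_\delta*\rho)^{1+s}\big)(\theta)\,\Lambda(d\rho,d\theta)\le Ca_\infty\,\delta\;\E_\Pi\int_\T(m_\delta*\rho)^s\,d\vartheta .
\]
\end{lemma}

\begin{proof}
Let $m=m_\delta$ and $k=k_{\delta'}$ with $\delta'<\delta$. We use \eqref{BAR2} with $e=(m*k,k)$ and $g(x,y)=x^{1+s}y$. The arguments of $g$ are the functions $y=k*\rho$ and $x=m*y$. By \eqref{m}, they satisfy $\delta^2x''=x-y$ and $\delta|x'|\le x$.

On the left side of \eqref{BAR2}, the term $\partial_{22}g$ vanishes. Both $a(e_1,e_1)$ and $a(e_1,e_2)$ lie between $0$ and $a_\infty\sum_j\hat m(j)\le Ca_\infty/\delta$. Moreover, integration by parts gives
\[
\int_\T x^{s-1}y=\int_\T x^s-(1-s)\delta^2\int_\T x^{s-2}(x')^2\le\int_\T x^s .
\]
The left side is therefore at most $Ca_\infty\delta^{-1}\E_\Pi\int_\T x^s$.

Since $m$ and $k$ are symmetric, the right side equals $\int\big(k*(W''+rW')\big)(\theta)\,d\Lambda$, where
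\[
W=x^{1+s}+v,\qquad v=(1+s)\,m*(x^sy).
\]
We have
\begin{equation}\label{Convex}
\delta^2(x^{1+s})''\ge(1+s)x^s(x-y),\qquad\delta^2v''=v-(1+s)x^sy,\qquad\delta|v'|\le v .
\end{equation}
As $r\delta\le\frac12$, it follows that $\delta^2(W''+rW')\ge\frac12v-4x^sy$. By \eqref{m} and the first inequality in \eqref{Convex},
\[
0\le x^{1+s}=m*\big(x^{1+s}-\delta^2(x^{1+s})''\big)\le v-s\,m*x^{1+s}.
\]
Hence $\delta^2(W''+rW')\ge\frac14\,m*x^{1+s}-4x^sy$.

Now $x\le C/\delta$ and $k*k\le Cm_{\delta'}$, so $k*(x^sy)\le C\delta^{-s}\,m_{\delta'}*\rho$. By \eqref{LCompl}, the $\Lambda$-integral of this term tends to zero as $\delta'\to0$. At the same time $x\to m*\rho$ uniformly on $\mathcal M\times\T$, and the claim follows.
\end{proof}

We look at $\rho$ on the scale $\delta$ through the kernel $\psi_\delta=m_\delta*k_\delta$, and put $w_\delta=\psi_\delta*\rho$. Before periodisation, $\delta\psi_\delta$ is a fixed smooth positive function of $\theta/\delta$, proportional to $e^{-|\theta|/\delta}$ for $|\theta|\ge\delta$. Consequently
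\begin{equation}\label{psi}
\psi_\delta\asymp m_\delta,\qquad\delta|\psi_\delta'|\le\psi_\delta,\qquad\delta^2|\psi_\delta''|+\delta^3|\psi_\delta'''|\le C\psi_\delta .
\end{equation}
The next lemma says that the logarithmic slope of $w_\delta$ does not concentrate at $0$ or at $1/\delta$. The first value is the signature of a density and the second that of an atom.

\begin{lemma}\label{Anti}
For all sufficiently small $\delta$, all $\eta\in(0,1)$, $s\in\{\frac12,1\}$ and $z\in\{0,1\}$,
\[
\E_\Pi\int_\T w_\delta^s\,\mathbf 1_{\{|\delta w_\delta'-zw_\delta|\le\eta w_\delta\}}\,d\vartheta\le C\eta\;\E_\Pi\int_\T w_\delta^s\,d\vartheta .
\]
\end{lemma}

\begin{proof}
We drop the index $\delta$. Choose a smooth convex function $\chi$ with $\chi(0)=0$, $|\chi'|\le2\eta$, and $\chi''\ge1$ on $[-\eta,\eta]$. We use \eqref{BAR2} with
\[
e=(\psi,\ \delta\psi'-z\psi),\qquad g(x,y)=x^{2+s}\chi(y/x).
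\]
Then $x=w$, and the ratio $\omega=y/x=\delta w'/w-z$ lies in $[-2,1]$. Differentiation gives $|\nabla g|\le C\eta w^{1+s}$ and
\[
(\partial_{ij}g)=w^s\chi''(\omega)\begin{pmatrix}\omega^2&-\omega\\-\omega&1\end{pmatrix}+O(\eta w^s).
\]
Since $|a(e_i,e_j)|\le Ca_\infty/\delta$, the integrand on the left side of \eqref{BAR2} is
\[
w^s\chi''(\omega)\,a(e_2-\omega e_1,e_2-\omega e_1)+O(\eta\,a_\infty w^s/\delta).
\]
For small $\delta$ and every real $\omega$,
\[
a(e_2-\omega e_1,e_2-\omega e_1)\ge\sum_ja_j(2\pi j\delta)^2|\hat\psi(j)|^2\ge c\,a_\infty/\delta .
\]
To see the last inequality, note that $\sum_j(2\pi j\delta)^2|\hat\psi(j)|^2=\int_\T(\delta\psi')^2\ge c/\delta$. The finitely many $j$ with $a_j<a_\infty/2$ contribute $o(1)$ to this sum as $\delta\to0$.

By \eqref{psi}, $|e''-re'|\le C\delta^{-2}m_\delta$. The right side of \eqref{BAR2} is therefore at most
\[
C\eta\,\delta^{-2}\int(m_\delta*w^{1+s})(\theta)\,d\Lambda\le C\eta\,a_\infty\delta^{-1}\,\E_\Pi\int_\T w^s\,d\vartheta ,
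\]
by Lemma \ref{Weighted}. Dividing by $a_\infty/\delta$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
We begin with (1). Take any sequence $\sigma_j\to0$, any times $t_j\ge0$, and any equilibrium paths that satisfy the bound of Lemma \ref{Exist}. The shifted measures $dI_{t_j+\cdot}$ have uniformly bounded mass on unit intervals, so a subsequence converges vaguely to a measure $\iota$. Since $Q\to1$ uniformly, \eqref{Q} implies that $\iota=F*\iota$. Apply the Choquet--Deny theorem to the convolutions of $\iota$ with smooth compactly supported functions. It shows that $\iota$ is a multiple of Lebesgue measure. The measures $\alpha_{t_j}$ are tight, their masses tend to one, and $\bar F$ is continuous almost everywhere. Hence they converge to $\alpha^*$ along the subsequence. This proves the uniform convergence.

Let $F$ be spread out. By \eqref{Stone} and \eqref{Invert}, $dI=\mu^{-1}Q\,dt+d(\Gamma*\tQ)$. Since $\av{Z\,dI}=0$, Lemma \ref{Energy} gives
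\[
\frac D{2\mu}\le\frac{\av{\varphi Q}}\mu=\av{Z\,d(\Gamma*\tQ)}\le C\big(\sigma^2\ell^{-2}+\sigma\ell D\big).
\]
Choose $\ell$ to be a small constant multiple of $1/\sigma$. Then $D\le C\sigma^4$, and Lemma \ref{Energy} yields $\|P\|^2\le C\sigma^4$.

For the lower bounds, note that \eqref{Y1}, \eqref{Y3} and H\"older's inequality imply $\E|Y_s-Y_0|\ge c\sqrt s$ for $s\le1$. The variation of $Q$ on $[0,T]$ is at most $C(1+T)$, so $\av{|Q_{t+s}-Q_t|}\le Cs$. From $\sigma Y=\tQ+G$ we get
\[
c\,\sigma\sqrt s\le Cs+2\|G\|.
\]
Taking $s$ to be a small multiple of $\sigma^2$, we find that $\|G\|\ge c\sigma^2$. Lemma \ref{Energy} with $\ell=M/\sigma$ now gives $c\sigma^4\le C(\sigma^4M^{-2}+MD)$. For a large constant $M$, this implies $D\ge c\sigma^4$.

We turn to (2). The upper bounds are contained in Lemma \ref{Compl}. If $D/\sigma^2$ tended to zero along some sequence, the corresponding limit $\Lambda$ would vanish. Lemma \ref{BAR} with $e_1=\cos2\pi\theta$ and $g(x,y)=x^2$ would then give $a_1=0$, which is false. Hence $D\asymp\sigma^2$.

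Next we show that $\Pi$-almost every $\rho$ has no atoms. Suppose that $\rho$ has an atom of mass $b>0$ at $\theta_0$, and let $\vartheta\in[\theta_0-2\delta,\theta_0-\delta]$. The rest of $\rho$ contributes $o(1/\delta)$ to both $w_\delta(\vartheta)$ and $\delta w_\delta'(\vartheta)$, uniformly in $\vartheta$, by \eqref{psi} and dominated convergence. The exponential form of $\psi_\delta$ then shows that $w_\delta\ge cb/\delta$ and $\delta w_\delta'-w_\delta=o(1/\delta)$ on this interval. For every $\eta>0$ it follows that
\[
\liminf_{\delta\to0}\int_\T w_\delta\,\mathbf 1_{\{|\delta w_\delta'-w_\delta|\le\eta w_\delta\}}\,d\vartheta\ge cb .
\]
By Fatou's lemma and Lemma \ref{Anti} with $s=z=1$, the expected mass of the largest atom is at most $C\eta$. Since $\eta$ is arbitrary, there are no atoms.

To bound the dimension, put $S(\delta)=\E_\Pi\int_\T\sqrt{w_\delta}\,d\vartheta\le1$. By Lemma \ref{Anti} with $s=\frac12$ and $z=0$, there is an absolute constant $\eta$ such that, for all small $\delta$,
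\begin{equation}\label{Half}
\E_\Pi\int_\T\sqrt{w_\delta}\;\mathbf 1_{\{\delta|w_\delta'|>\eta w_\delta\}}\,d\vartheta\ge\tfrac12S(\delta).
\end{equation}
The Fourier coefficients in \eqref{m} show that $m_{2\delta}=m_\delta*(\frac14\epsilon_0+\frac34m_{2\delta})$. Thus $w_{2\delta}$ is the convolution of $U_\delta*w_\delta$ with a probability measure. With $y=\sqrt{w_\delta}$, Jensen's inequality gives
\[
\int_\T\sqrt{w_{2\delta}}-\int_\T y\ \ge\ \int_\T\Big(\sqrt{U_\delta*y^2}-U_\delta*y\Big)
=\int_\T\frac{U_\delta*y^2-(U_\delta*y)^2}{\sqrt{U_\delta*y^2}+U_\delta*y}.
\]
The last numerator is the variance of $y$ over $[\vartheta-\delta,\vartheta+\delta]$. By \eqref{psi}, on this interval we have $y\asymp y(\vartheta)$ and $\delta^2|y''|\le Cy(\vartheta)$. Suppose that $\delta|w_\delta'(\vartheta)|>\eta w_\delta(\vartheta)$. Then $\delta|y'|\ge\eta y(\vartheta)/4$ on a subinterval of length $c\eta\delta$, so the variance is at least $c\eta^5y(\vartheta)^2$. Together with \eqref{Half}, this shows that $S(2\delta)\ge2^\kappa S(\delta)$ for all small $\delta$, where $\kappa\in(0,1)$ is an absolute constant. Therefore $S(2^{-j})\le C2^{-\kappa j}$ for large $j$, with $C$ depending on the data.

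Let $\delta=2^{-j}$, and let $\mathcal D_j$ be the family of dyadic arcs of length $\delta$. If $\vartheta\in L\in\mathcal D_j$, then $\rho(L)\le C\delta w_\delta(\vartheta)$. Hence
\[
\E_\Pi\sum_{L\in\mathcal D_j}\sqrt{\rho(L)}\le C\delta^{-1/2}S(\delta)\le C\delta^{\kappa-1/2}.
\]
Call $L$ heavy if $\rho(L)\ge\delta^{1-\kappa}$. There are at most $\delta^{-(1-\kappa)}$ heavy arcs. The expected total mass of the other arcs is at most $C\delta^{(1-\kappa)/2}\delta^{\kappa-1/2}=C2^{-\kappa j/2}$, which is summable in $j$. By the Borel--Cantelli lemma, for $\Pi$-almost every $\rho$, $\rho$-almost every point lies in a heavy arc of $\mathcal D_j$ for all large $j$. The set of such points has Hausdorff dimension at most $d:=1-\kappa$.

Finally, consider a limit point of the long-run laws of $\alpha_t$. Along a further subsequence, the long-run laws of the pair $(\alpha_t,t\bmod1)$ converge to the law of a pair $(\alpha,\theta)$. The image of $\alpha$ under $a\mapsto\theta-a\bmod1$ depends continuously on the pair, so its law is one of the limits $\Pi$ treated above. An atom of $\alpha$ would produce an atom of the image. The preimage of a set is a countable union of isometric copies of its pieces, so its dimension is no larger. Thus $\alpha$ has the asserted properties.
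\end{proof}

\begin{remark}
For fixed $\sigma>0$, cumulative entry behaves like a local time already in the classical models with exponential depreciation. Part (1) shows that this familiar roughness disappears in the weak limit. The singularity in part (2) is of a different kind, as it survives when the shocks are removed.
\end{remark}

\begin{remark}
Several questions remain open. We have not shown that the limit point in part (2) is unique, and we do not know its exact dimension or whether the exponent $8/3$ is sharp. We give no rate for laws that are neither arithmetic nor spread out. The constants in the estimates depend on $F$, so the theorem does not cover a lifetime law that approaches an arithmetic one while $\sigma\to0$.
\end{remark}

\section{Some Illustrations}

\subsection{Fixed Term}
Let every project last for one unit of time, and let demand be linear, $f(x,q)=x-q$. Then $Q_t=I_t-I_{t-1}$, and $-\av{P}=\av{Q-X}$ is the average excess capacity.

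Without uncertainty, every periodic entry pattern with unit mass per period keeps $Q=1$ and $Z=0$. All age distributions on $[0,1)$ then reproduce themselves, and the deterministic model gives no reason to prefer one to another. Theorem \ref{Main} shows that small shocks do select among them. They exclude the uniform distribution, every distribution with a non-zero absolutely continuous part, and every distribution in which a positive mass of projects shares the same entry date. The average excess capacity is of order $\sigma^2$. If the fixed term is replaced by a lifetime that is uniform on $[1-\varepsilon,1+\varepsilon]$, for any fixed $\varepsilon\in(0,1)$, then the order is $\sigma^4$.

\subsection{Poisson Exits and Periodic Reviews}
Let the excess return be isoelastic, $f(x,q)=\varepsilon^{-1}((x/q)^\varepsilon-1)$ with $\varepsilon>0$, near the point $(1,1)$. Extend it in any way that satisfies Assumption \ref{SA}. By Lemma \ref{Exist}, the equilibrium stays in the isoelastic region when $\sigma$ is small.

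Suppose first that each lender liquidates at the rate $\lambda$, as in \cite{Wang,Lempa}. Then the age distribution converges to the exponential law, and the shortfall is of order $\sigma^4$.

Suppose instead that the lender reviews the loan $\Delta,2\Delta,\dots$ time units after entry, and renews it each time with probability $e^{-\lambda\Delta}$. The lifetime is now geometric, and it converges in law to the exponential one as $\Delta\to0$. Nevertheless, for every fixed $\Delta>0$ the shortfall is of order $\sigma^2$, and every limiting age distribution is almost surely singular. In this sense Poisson exits do not approximate frequent reviews when demand is nearly certain.

As in \cite{Lempa}, we may add a catastrophe that ends the whole market at an independent exponential time. This only increases the discount rate $r$. The exponents $2$ and $4$ and the bound $d$ do not depend on $r$, so these conclusions hold for the surviving market at every level of catastrophe risk.

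\end{document}
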